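# One combined index and the sample exponent of groupwise dimension reduction with Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Wang, Zhu and Liang (2012) observed that one vector of the central subspace reveals both directions of a partially linear single-index model, provided that neither of its two blocks vanishes. We determine what a known grouping of the covariates achieves in general. The covariates are Gaussian with an unknown, well-conditioned covariance matrix. The response depends on a fixed number of indices, each formed within one group, and the joint law of the response and the indices is fixed but otherwise arbitrary. From this law we define an integer $k^*$. A polynomial-time estimator recovers the span of the indices in dimension $d$ from $d^{\max(1,k^*/2)}$ observations, up to logarithmic factors, and from $n\gg s^{k^*}\log d$ observations when $s$ covariates are active. For a least favourable covariance matrix, and with $d\ge s^2$ in the sparse case, statistical query and low-degree lower bounds give the same exponents. If each group has one index and no two indices are uncorrelated, a single nonzero inverse regression vector forces $k^*=1$, whichever of its blocks vanish. Without the grouping, such models can have arbitrarily large exponents. For the partially linear single-index model we also find the exponent under vanishing correlation, with a statistical query lower bound. Finally, for monotone links that vary with $d$, discovering an unknown grouping is at least as hard as learning with errors.

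**AMS 2000 subject classifications:** Primary 62G08; secondary 62H12, 68Q17.

**Keywords and phrases:** Cumulative slicing, generative leap, groupwise dimension reduction, partially linear single-index model, statistical query, variable selection.

## 1. Introduction

Covariates often arrive in known groups, and each group affects the response through its own linear combinations. The partially linear single-index model (PLSIM) of Carroll et al. (1997) is the simplest example. Zhang et al. (2012) treated it by inverse regression (Li, 1991; Zhu et al., 2010). They noticed that cutting one vector of the central subspace into two blocks gives both parameter directions, and they argued that this makes the model easier than a general multi-index model. Their theory needs a condition ensuring that both blocks are nonzero, a dimension of order $o(n^{1/3})$, and a fixed number of active covariates. They asked about dimensions exceeding $n$, about growing sparsity, and about how to assign covariates to the two parts.

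The general setting is the groupwise dimension reduction of Li et al. (2010); see also Guo et al. (2015) and Wang et al. (2015). High-dimensional methods include those of Lin et al. (2019) for sliced inverse regression and Cui et al. (2024) for the PLSIM. Such methods either minimize a nonconvex criterion or assume that a chosen low-order moment sees every direction. They do not tell us how much easier the grouping makes the problem.

For Gaussian covariates without groups, the corresponding question has been answered. Damian et al. (2024) identified the generative exponent of a single-index model. Damian et al. (2025) extended it to the generative leap $k$ of a multi-index model, obtaining the sample size $d^{\max(1,k/2)}$ and a low-degree lower bound. Theirs is the closest earlier result. Related work includes Abbe et al. (2023), Diakonikolas et al. (2025), Latourelle-Vigeant and Misiakiewicz (2026) and, for a sparse single index, Chen et al. (2026). In this theory directions are found in succession, and the hardest step sets the sample size.

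In this paper we find the exponent for every groupwise model with Gaussian covariates and a fixed law of the response and the indices. The estimator needs neither the link nor the covariance matrix $\Sigma$. We assume that $\Sigma$ is well conditioned, but not that it or its inverse is sparse, even when $d\gg n$. The matching lower bounds concern statistical query algorithms and low-degree polynomials at a least favourable $\Sigma$. One consequence is that, with one index per group and all indices correlated, the *easiest* direction sets the exponent.

The mechanism goes beyond cutting a known vector $v$ into blocks. We also cut $\Sigma v$ into blocks. This gives directions in which an undiscovered index can be shifted while the other groups stay fixed, and reweighting the sample carries out the shift. Our lower bound shows that, in the worst case, the grouping offers nothing more. That shifts and warm starts can lower a sample exponent is known in other settings (Richard and Montanari, 2014; Ba et al., 2023; Cornacchia et al., 2025). Here the grouping supplies them.

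Several tools are borrowed. Higher-order Stein identities appear in Janzamin et al. (2014), and the product of two independent unfoldings follows Damian et al. (2025). The lower bound uses hidden directions (Diakonikolas et al., 2017, 2023) and the moment argument of Brennan et al. (2021).

Section 2 defines the model and the exponent. Section 3 gives the procedure and the main results, including two further results for the PLSIM. Section 4 contains examples and Section 5 a discussion. Assumptions and proofs are in the Appendix.

## 2. Models and dimension reduction framework

Let $Y$ be a real response and $T\sim N(0,\Sigma)$ a vector of $d$ covariates, divided into $K$ known groups. Let $P_j$ be the coordinate projection on group $j$. The model is

$$Y\perp\!\!\!\perp T\mid U,\qquad U=\Theta^\top T,\qquad \Theta=\operatorname{diag}(\Theta_1,\dots,\Theta_K), \tag{2.1}$$

where $\Theta_j$ has $r_j$ columns. Put $r=\sum_j r_j$ and $C=\operatorname{Cov}(U)$. We estimate the orthogonal projection $\Pi$ on the column space of $\Theta$ from $n$ independent observations. Its diagonal blocks give the index spaces of the individual groups. In the *dense case* $\Theta$ is otherwise unrestricted. In the *sparse case* it has at most $s$ nonzero rows, and $s$ may grow.

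The PLSIM has $K=2$, $T=(X^\top,Z^\top)^\top$ and

$$Y=U_1+g(U_2)+\varepsilon,\qquad U_1=X^\top\beta,\quad U_2=Z^\top\theta. \tag{2.2}$$

We take $\varepsilon$ independent of $T$, and $g$ measurable and not almost everywhere constant. After rescaling, $U_1$ and $U_2$ have unit variances and correlation $\rho$. Let $h_l$ be the normalized Hermite polynomials. The *generative exponent* $k_g$ is the least $l\ge1$ with $E\{h_l(U_2)\mid g(U_2)+\varepsilon\}\not\equiv0$.

For the general model define

$$F_y(z)=E\big[1\{Y\le y\}\exp(z^\top C^{-1}U-z^\top C^{-1}z/2)\big],\qquad z\in\mathbb R^r .$$

This is the distribution function that $Y$ would have if $U$ were shifted by $z$. It is entire in $z$, and its derivatives in $z$ are right-continuous in $y$.

Let $\pi_j$ project $\mathbb R^r$ on the indices of group $j$, so that $P_j\Theta=\Theta\pi_j$. The *hull* of a subspace $A\subseteq\mathbb R^r$ is $[A]=\bigoplus_j\pi_jA$. Call $A$ *groupwise* if $A=[A]$. For groupwise $A\ne\mathbb R^r$, put

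$$k(A)=\min\big\{l\ge1:\ \nabla^lF_y(z)\notin A^{\otimes l}\text{ for some }y\in\mathbb R,\ z\in[CA]\big\},$$

and define

$$k^*=\max_A k(A). \tag{2.3}$$

Here $A$ represents the indices already found and $[CA]$ the shifts that they make available. The number $k(A)$ is the order of the first moment that then shows a new direction. When $K=1$ we have $[CA]=CA$, and $k^*$ is the generative leap. With several groups, $[CA]$ can be much larger than $CA$.

## 3. Estimation and main results

### 3.1. Estimation procedure

Let $T'$ be the covariate vector of a second, independent observation, and put $S=T+\mathrm iT'$. For $x_1,\dots,x_m\in\mathbb R^d$ and $l\ge1$ define

$$\mathcal R=\operatorname{Re}E\Big[1\{Y\le y\}\prod_{i=1}^m(x_i^\top S)\,S^{\otimes l}\Big],\qquad \mathcal B=(\Sigma^{-1})^{\otimes l}\mathcal R . \tag{3.1}$$

We view these tensors as $d\times d^{l-1}$ matrices. For $m=0$ and $l=1$, $\mathcal R$ is the cumulative slicing vector of Zhu et al. (2010). The imaginary part of $S$ produces Hermite polynomials without knowledge of $\Sigma$.

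The procedure takes as input $r$, an order $k$ and an integer $D$. The cut points $y_1,\dots,y_D$ are the first terms of a fixed enumeration of the rationals. Divide the sample into $r+1$ equal batches and start with an empty list $\mathcal V$. Apply Steps 1–3 to each of the first $r$ batches.

**Step 1.** Compute the sample covariance $\hat\Sigma$ from half of the batch. For each $v\in\mathcal V$ and each group $j$, form a *probe* $x$. In the dense case take $x=\hat\Sigma^{-1}P_j\hat\Sigma v$. In the sparse case put $\mu=\{\log d/(sn)\}^{1/4}$ and let $x$ solve
$$\min\ \|x\|+\mu\|x\|_1\quad\text{subject to}\quad\|\hat\Sigma x-P_j\hat\Sigma v\|_\infty\le2\mu .$$

**Step 2.** Pair the remaining observations to obtain independent copies of $(Y,S)$. For each cut point, each $l\le k$ and each ordered tuple of $0\le m\le D$ probes, with repetitions allowed, estimate $\mathcal B\mathcal B^\top$ as follows.

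- *Dense case.* Form two independent sample means $\hat{\mathcal R}_1,\hat{\mathcal R}_2$ from equal numbers of pairs. Put $\hat{\mathcal B}_i=(\hat\Sigma^{-1})^{\otimes l}\hat{\mathcal R}_i$ and take the symmetric part of $\hat{\mathcal B}_1\hat{\mathcal B}_2^\top$.
- *Sparse case.* Let $\hat{\mathcal R}$ be the entrywise median of $\lceil8(k+1)\log d\rceil$ block means. Put $\lambda=c_0\prod_i\|x_i\|\sqrt{\log d/n}$. Let $\hat{\mathcal B}$ minimize $\|\mathcal B'\|_1$ subject to $\|\hat\Sigma^{\otimes l}\mathcal B'-\hat{\mathcal R}\|_\infty\le\lambda$, both norms being entrywise. Take $\hat{\mathcal B}\hat{\mathcal B}^\top$.

**Step 3.** Let $\hat G$ be the sum of these estimates, and form the kernel matrix $\hat{\mathcal M}=\sum_jP_j\hat GP_j$. Multiply each of its $r$ leading eigenvectors by the square root of the positive part of its eigenvalue, and append the results to $\mathcal V$.

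**Step 4.** On the last batch, compute $\hat{\mathcal M}$ once more using only $l=1$. Let $\hat\Pi$ be the projection on its $r$ leading eigenvectors.

An infeasible program returns zero. All the programs are convex. For fixed $K,r,k,D$ the running time is polynomial in $n$ and $d$.

### 3.2. Asymptotic property of $\hat\Pi$

Conditions (A1)–(A3) in the Appendix say that $T$ is Gaussian with covariance eigenvalues in $[1/\kappa,\kappa]$, that the law of $(U,Y)$ is fixed, and that no index is redundant.

**Theorem 3.1.** *Assume (A1)–(A3) and fix $k\ge k^*$. There is a $D_0$, depending only on $k$ and the law of $(U,Y)$ with its grouping, such that the following hold for every fixed $D\ge D_0$.*

*(i) In the dense case, if $d^{\max(1,k/2)}(\log n)^{D+k+2}/n\to0$, then*
$$\|\hat\Pi-\Pi\|=O_P\big(\sqrt{d/n}\big).$$
*For $k=1$ it suffices that $d/n\to0$.*

*(ii) In the sparse case, let $c_0$ be a sufficiently large constant depending on $(\kappa,r,k,D)$. If $s^k\log d/n\to0$, then*
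$$\|\hat\Pi-\Pi\|=O_P\big(\sqrt{s\log d/n}\big).$$

**Remark 1.** Part (ii) gives variable selection. Suppose that $\tau_n/\sqrt{s\log d/n}\to\infty$ and that each nonzero row of $\Pi$ has norm at least $2\tau_n$. With probability tending to one, the rows of $\hat\Pi$ with norm above $\tau_n$ are exactly the active covariates.

**Corollary 3.1.** *Assume (A1)–(A3), and let each group have one index.*

*(i) If no entry of $C$ is zero, then $k^*$ is the least degree of a polynomial $p$ for which $E\{p(U)\mid Y\}$ is not constant. In particular, $k^*=1$ whenever $E(T\mid Y)\not\equiv0$.*

*(ii) Let $v=\Sigma^{-1}E[T1\{Y\le y\}]$ for some $y$. If each index whose block in $v$ vanishes is correlated with an index whose block does not, then $k^*=1$.*

*(iii) In the PLSIM (2.2), condition (A3) is automatic. We have $k^*=1$ if $\rho\ne0$, and $k^*=k_g$ if $\rho=0$.*

**Remark 2.** Part (ii) replaces the requirement that all blocks of the combined index be nonzero. By part (iii), both directions of a Gaussian PLSIM with fixed $\rho\neq0$ are estimable in polynomial time once $n\gg s\log d$. The link is fixed, but it need not be smooth or monotone, and $Y$ need not have any moments.

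### 3.3. Optimality of the exponent

A statistical query (SQ) algorithm with tolerance $n^{-1/2}$ (Kearns, 1998) adaptively submits functions $\phi(T,Y)$ with values in $[-1,1]$. Each answer is a number within $n^{-1/2}$ of $E\phi$, chosen by an adversary. Below, every estimator returns a projection of rank $r$.

Put $\nu=\sqrt d$ in the dense case. In the sparse case put $\nu=s$, and suppose that $s\to\infty$ and $d\ge s^2$.

**Theorem 3.2.** *Fix a law of $(U,Y)$ satisfying (A2) and (A3), and let each group have at least $\lfloor d/K\rfloor$ covariates. There are a matrix $\Sigma$, satisfying (A1) with a $\kappa$ free of $d$ and $s$, and a prior on matrices $\Theta$ that produce this law, with the following properties. They hold even when $\Sigma$ and the law are known. In (i) and (ii), $0<\epsilon<k^*$, $n\le\nu^{k^*-\epsilon}$ and $c=\epsilon/(3k^*)$.*

*(i) For suitable answers, every SQ algorithm with tolerance $n^{-1/2}$ and at most $\exp(\nu^c)$ queries has $\|\hat\Pi-\Pi\|\ge1/3$ with probability tending to one.*

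*(ii) Let $\bar P$ be the law of the sample under the prior. There is a null law $P_0$ such that*
$$|\bar Ef-E_0f|\le o(1)\,\{\operatorname{Var}_0f\}^{1/2}$$
*for all polynomials $f$ of degree at most $\nu^c$ in the covariates whose coefficients are bounded functions of the responses. A consistent polynomial-time estimator would give a consistent polynomial-time test between these hypotheses from $2n$ observations.*

*(iii) No estimator of any kind is consistent if $n=o(d)$ in the dense case, or if $n=o(s)$ in the sparse case.*

The exponents $\max(1,k^*/2)$ and $k^*$ thus appear in both theorems. Parts (i) and (ii) concern restricted models of computation. They are the usual evidence of hardness for general polynomial-time algorithms, and not a proof of it.

### 3.4. Weakly correlated indices

Corollary 3.1(iii) has a jump at $\rho=0$. The next theorem describes the transition.

**Theorem 3.3.** *Consider (2.2) in the dense case under (A1). Fix $g$ and the law of $\varepsilon$, with $k_g\ge3$. Let $\rho=d^{-\gamma}$ for a fixed $\gamma>0$, and put*
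$$\alpha=1+(k_g-2)\min(2\gamma,1/2).$$
*Fix $0<\epsilon<1$. If $n\ge d^{\alpha+\epsilon}$, some polynomial-time estimator that does not use $\Sigma$ is consistent for $\Pi$. If $n\le d^{\alpha-\epsilon}$ and $Z$ has at least $\lfloor d/2\rfloor$ coordinates, the conclusion of Theorem 3.2(i) holds for some $c>0$, some prior and some $\Sigma$ with $\kappa=2$.*

Correlation therefore starts to lower the exponent at $\rho=d^{-1/4}$.

### 3.5. An unknown grouping

Let $T\sim N(0,I_d)$, let $\varepsilon\sim N(0,1)$, and let $J\subseteq\{1,\dots,d\}$ be unknown. Consider

$$Y=\frac1{\sqrt d}\sum_{i=1}^dT_i+\frac1{4\pi d}\cos\Big(2\pi\sqrt d\sum_{i\in J}T_i\Big)+\varepsilon. \tag{3.2}$$

For nonempty $J$ this is a PLSIM with $Z=T_J$. Its link is increasing, and its largest slope is three times its smallest. Unlike the links above, it changes with $d$.

In *learning with errors* (LWE) with a binary secret, one must recover a uniformly random $J$ from independent pairs $(a,\ \sum_{i\in J}a_i+e\bmod q)$. Here $a$ is uniform on $\mathbb Z_q^d$ and $e$ is an independent integer error.

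**Theorem 3.4.** *In (3.2), exhaustive search recovers $J$ with probability tending to one from $O(d^3)$ observations. Suppose that a polynomial-time algorithm recovers a uniformly random $J$ with probability at least $1/2$ from polynomially many observations $n$. Then LWE with a binary secret, any polynomially bounded modulus $q\ge dn$ and $E|e|\le d$ can be solved in polynomial time with probability at least $1/2-o(1)$.*

**Remark 3.** For discrete Gaussian errors, the hardness of binary-secret LWE follows from that of ordinary LWE (Brakerski et al., 2013; Micciancio, 2018). Encoding such problems in a periodic function of Gaussian covariates is an idea of Song et al. (2021); see also Gupte et al. (2022). Our contribution in Theorem 3.4 is to make the secret the assignment of covariates in a monotone PLSIM.

## 4. Examples

In both examples each group has one index of unit variance.

**Example 1.** Let $K=2$, $\rho=C_{12}\neq0$ and $V=(U_2-\rho U_1)/\sqrt{1-\rho^2}$. Take $Y=U_1+g(V)+\varepsilon$, where the pair $(V,g(V)+\varepsilon)$ has generative exponent $k\ge2$. The choice $g(v)=v^2$ gives $k=2$, and every $k$ occurs (Damian et al., 2024).

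Since $E(V\mid Y)=0$, the second block of every inverse regression vector vanishes. Cutting such a vector reveals nothing about $U_2$. If the groups are merged, $A=\operatorname{span}(e_1)$ provides only shifts along $(1,\rho)$. These leave $V$ unchanged, so $k(A)=k$, and Theorem 3.2 gives the barriers $d^{k/2}$ and $s^k$. With the groups, $[CA]=\mathbb R^2$ and $k^*=1$. Hence $n\gg d$, or $n\gg s\log d$, is enough for every $k$.

**Example 2.** A path of correlations cannot replace a direct one. Let $K=3$, $C_{12}C_{23}\ne0$ and $C_{13}=0$. Let $a$ be the median of $|U_3|$, and take
$$Y=U_1+\operatorname{sign}(U_2-C_{23}U_3)\operatorname{sign}(|U_3|-a).$$
The variable $U_3$ is independent of $(U_1,U_2-C_{23}U_3)$, and $E\operatorname{sign}(|U_3+z_3|-a)=O(z_3^2)$. So $F_y(z)$ is a function of $z_1$ plus a multiple of $z_3^2$. For $A=\operatorname{span}(e_1)$ we have $[CA]=\{z_3=0\}$, and therefore $k^*\ge k(A)\ge2$.

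## 5. Discussion

Formula (2.3) measures the advantage of a combined index that Zhang et al. (2012) pointed out. For Gaussian covariates, Theorem 3.1 also covers their cases of $d\gg n$ and growing sparsity. Their work allows non-Gaussian covariates under a linearity condition and gives limit distributions, and we provide neither.

Our constants, including $D_0$, depend on the law of $(U,Y)$, and the number of indices is fixed. The lower bound is a worst-case statement, so a particular $\Sigma$ or a very small group may make the problem easier. Bounds that are uniform over links, and extensions to discrete covariates, are not addressed here.

## Appendix

### A.1. Assumptions

Throughout, $n$ and $d$ tend to infinity.

**(A1)** $T\sim N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$ for a fixed $\kappa$.

**(A2)** The numbers $K,r_1,\dots,r_K$ and the law of $(U,Y)$ are fixed, and $C$ is positive definite.

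**(A3)** For every $j$ and every nonzero $\xi\in\pi_j\mathbb R^r$, there are $y$ and $z$ with $\xi^\top\nabla F_y(z)\ne0$.

The Gaussian location family is complete. So (A3) says that the conditional law of $Y$ given $U$ is not invariant under shifts in any direction inside one group. By (A1) and (A2), the singular values of $\Theta$ are bounded away from zero and infinity.

### A.2. Notation and preliminary lemmas

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The symbol $\lesssim$ hides constants free of $n,d,s$. Brackets after a tensor denote contraction with the listed vectors.

**Lemma A.1.** *With $b_i=\Theta^\top\Sigma x_i$,*
$$\mathcal B=\Theta^{\otimes l}\,\nabla^{m+l}F_y(0)[b_1,\dots,b_m]. \tag{A.1}$$
*For every complex tensor $w$ of order $l$ and every $p\ge2$,*
$$\|\langle w,S^{\otimes l}\rangle\|_{L^p}\lesssim p^{l/2}\|w\|_F. \tag{A.2}$$
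*Moreover, $\|\mathcal R\|_F+\|\mathcal B\|_F\lesssim\prod_i\|x_i\|$. The constants depend only on $\kappa,m,l$.*

*Proof.* Integrating out $T'$ and changing the Gaussian mean gives
$$E[1\{Y\le y\}e^{x^\top S}]=E[1\{Y\le y\}e^{x^\top T-x^\top\Sigma x/2}]=F_y(\Theta^\top\Sigma x).$$
Differentiating $m+l$ times at zero gives (A.1).

Since $ESS^\top=0$ and $ESS^*=2\Sigma$, Wick's formula gives $E|\langle w,S^{\otimes l}\rangle|^2\le l!(2\kappa)^l\|w\|_F^2$. Gaussian hypercontractivity then gives (A.2). The last claim follows by applying Hölder's inequality to $\langle w,\mathcal R\rangle$ with $\|w\|_F=1$. □

We use three standard facts about Gaussian sample covariances.

- If $d\le n$, then $\|\hat\Sigma-\Sigma\|=O_P(\sqrt{d/n})$.
- If $\log d=o(n)$ and $x$ is independent of $\hat\Sigma$, then $\|(\hat\Sigma-\Sigma)x\|_\infty\lesssim\|x\|\sqrt{\log d/n}$ with probability tending to one.
- If $t\log d=o(n)$, then with probability tending to one all principal submatrices of $\hat\Sigma$ of size at most $t$ have eigenvalues in $[1/(2\kappa),2\kappa]$.

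In the next two lemmas we assume that $d/n\to0$ in the dense case and that $s^k\log d/n\to0$ in the sparse case.

**Lemma A.2.** *Let $v$ be independent of the current batch, with $\|v\|=O_P(1)$. Its probe for group $j$ satisfies $\|x\|=O_P(1)$ and $\Theta^\top\Sigma x=\Theta^\top P_j\Sigma v+o_P(1)$. In the dense case the remainder is $O_P(\sqrt{d/n})$.*

*Proof.* The dense case follows from the first fact.

In the sparse case put $w=P_j\Sigma v$, $\hat w=P_j\hat\Sigma v$ and $\eta=(s\log d/n)^{1/4}$. Then $\eta\to0$, $\sqrt s\,\mu=\eta$ and $\sqrt{\log d/n}=\eta\mu$. Let $x^*$ minimize $x^\top\Sigma x/2-w^\top x+\mu\|x\|_1$. Its optimality conditions give
$$\|\Sigma x^*-w\|_\infty\le\mu,\qquad x^{*\top}\Sigma x^*+\mu\|x^*\|_1=w^\top x^* .$$
Hence $\|x^*\|\le\kappa\|w\|$ and $\mu\|x^*\|_1\le\kappa\|w\|^2$.

Both $x^*$ and $v$ are independent of $\hat\Sigma$. By the second fact, $x^*$ is feasible in Step 1 with probability tending to one. Thus $\|x\|+\mu\|x\|_1=O_P(1)$. Each column $\vartheta$ of $\Theta$ has $\|\vartheta\|_1\lesssim\sqrt s$, so
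$$|\vartheta^\top(\Sigma x-w)|\le\|(\Sigma-\hat\Sigma)\vartheta\|_\infty\|x\|_1+\|\vartheta\|_1\big(2\mu+\|\hat w-w\|_\infty\big)=O_P(\eta).\qquad\square$$

**Lemma A.3.** *Suppose that the probes have norms $O_P(1)$, and put $\ell_n=(\log n)^{1+(D+k)/2}$.*

*(i) In the dense case, the estimate of $\mathcal B\mathcal B^\top$ has operator-norm error*
$$O_P\big(\ell_n\sqrt{d/n}+\ell_n^2d^{\max(1,l/2)}/n\big).$$
*In addition, $\|\hat{\mathcal B}_i-\mathcal B\|$ is $O_P(\sqrt{d/n})$ for $l=1$ and $O_P(\ell_n\sqrt{d/n})$ for $l=2$.*

*(ii) In the sparse case, $\|\hat{\mathcal B}-\mathcal B\|_F=O_P(\sqrt{s^l\log d/n})$.*

*Proof.* (i) Condition on $\hat\Sigma$ and the probes, and put $E_i=\hat{\mathcal R}_i-\mathcal R$. We use the following inequality of Tropp (2016). For independent centred complex $d\times q$ matrices $N_i$,
$$E\Big\|\sum N_i\Big\|\lesssim\sqrt{\sigma^2\log(d+q)}+\log(d+q)\big(E\max_i\|N_i\|^2\big)^{1/2},$$
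where $\sigma^2=\max(\|\sum EN_iN_i^*\|,\|\sum EN_i^*N_i\|)$.

Fix a $d^{l-1}\times q$ matrix $Q$ with $\|Q\|\le1$ and $q\le d^k$. The matrix $E_iQ$ is the real part of a centred average of copies of
$$N=1\{Y\le y\}\prod_{j=1}^m(x_j^\top S)\;S\,(Q^\top S^{\otimes(l-1)})^\top .$$
Apply Hölder's inequality and (A.2) to the $q$ coordinates of $Q^\top S^{\otimes(l-1)}$ and the $d$ coordinates of $S$. This gives $\|ENN^*\|\lesssim q$ and $\|EN^*N\|\lesssim d$. It also bounds the $L^p$ norm of $\|N\|$ by a multiple of $p^{(m+l)/2}\sqrt{dq}$. Taking $p=\log n$ to control the maximum, we obtain
$$\|E_iQ\|=O_P\big(\ell_n\{\sqrt{(d+q)/n}+\sqrt{dq}/n\}\big). \tag{A.3}$$

With $\Omega=(\hat\Sigma^{-2})^{\otimes(l-1)}$ we have
$$\hat{\mathcal B}_1\hat{\mathcal B}_2^\top=\hat\Sigma^{-1}(\mathcal R+E_1)\,\Omega\,(\mathcal R+E_2)^\top\hat\Sigma^{-1}.$$
The term without errors is $\mathcal B\mathcal B^\top+O_P(\sqrt{d/n})$. The two cross terms are $O_P(\ell_n\sqrt{d/n})$, by (A.3) with $q=d$. Conditioning on $E_2$ in the same way bounds the last term by $O_P(\ell_n\sqrt{d/n})\|E_2\|$. Applying (A.3) with $Q=I$ to $\|E_2\|$ proves the first claim.

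For $l=2$, (A.3) with $Q=I$ gives the stated bound directly. For $l=1$, use $E\|E_i\|^2\lesssim d/n$.

(ii) Each entry averaged in Step 2 has conditional variance $\lesssim\prod\|x_i\|^2$. The median-of-means inequality and a union bound over $d^l$ entries give $\|\hat{\mathcal R}-\mathcal R\|_\infty\le\lambda/2$ with probability tending to one.

By (A.1), $\mathcal B$ can be expanded in tensor products of a fixed orthonormal basis of the column space of $\Theta$. The second fact and Lemma A.1 then give $\|(\hat\Sigma^{\otimes l}-\Sigma^{\otimes l})\mathcal B\|_\infty\le\lambda/2$. So $\mathcal B$ is feasible, and it has at most $t=s^l$ nonzero entries.

The rest is the usual analysis of the Dantzig selector (Candès and Tao, 2007; Bickel et al., 2009). Regard $\Delta=\hat{\mathcal B}-\mathcal B$ as a vector and put $\Psi=\hat\Sigma^{\otimes l}$. Then
$$\|\Delta\|_1\le2\sqrt t\,\|\Delta\|,\qquad\Delta^\top\Psi\Delta\le2\lambda\|\Delta\|_1.$$
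Fix a large integer $L$. A tensor with $Lt$ nonzero entries involves at most $lLt$ covariates. By the third fact, its Rayleigh quotient for $\Psi$ lies in $[(2\kappa)^{-l},(2\kappa)^l]$.

Split $\Delta$ into successive blocks of $Lt$ entries in decreasing order of magnitude. The norms of all blocks but the first sum to at most $\|\Delta\|_1/\sqrt{Lt}\le2\|\Delta\|/\sqrt L$. For $L$ large, the triangle inequality gives $\|\Psi^{1/2}\Delta\|\gtrsim\|\Delta\|$. Hence $\|\Delta\|\lesssim\sqrt t\,\lambda$. □

### A.3. Identifiability

For a subspace $H\subseteq\mathbb R^r$, let $\mathcal E_k(H)$ be the hull of the span of the columns of all the $r\times r^{l-1}$ matrices
$$G=\nabla^{m+l}F_y(0)[b_1,\dots,b_m], \tag{A.4}$$
where $y$ is rational, $m\ge0$, $1\le l\le k$ and $b_i\in H$.

**Proposition A.1.** *Under (A2) and (A3), $\mathcal E_1(\mathbb R^r)=\mathbb R^r$ and $k^*<\infty$. If $k\ge k^*$, the sequence $A_0=\{0\}$, $A_{t+1}=A_t+\mathcal E_k([CA_t])$ satisfies $A_r=\mathbb R^r$.*

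*Proof.* If $A\neq\mathbb R^r$ is groupwise, then $A^\perp$ contains a nonzero vector inside one group. By (A3), $\nabla F_y(z)\notin A$ for some $y$ and $z$. Taylor expansion and right-continuity in $y$ then give $\mathcal E_1(\mathbb R^r)\not\subseteq A$. So $\mathcal E_1(\mathbb R^r)=\mathbb R^r$. Finitely many derivatives at zero generate this hull, and their largest order bounds every $k(A)$.

Suppose that $A_t\ne\mathbb R^r$, and put $l=k(A_t)\le k$. For some $y$ and some $z\in[CA_t]$, the tensor
$$\nabla^lF_y(z)=\sum_{m\ge0}\nabla^{m+l}F_y(0)[z,\dots,z]/m!$$
lies outside $A_t^{\otimes l}$. So does one of its terms, and there we may take $y$ rational. A symmetric tensor whose columns all lie in $A_t$ belongs to $A_t^{\otimes l}$. Hence $\dim A_{t+1}>\dim A_t$. □

### A.4. Proof of Theorem 3.1

Only finitely many cut points and values of $m$ are needed to generate $\mathcal E_1(\mathbb R^r)$ and the spaces $\mathcal E_k([CA_t])$, $t<r$. Choose $D_0$ to cover them, and fix $D\ge D_0$.

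**Step A.1. The population recursion.** Take a finite list of vectors $b\in\mathbb R^r$. Sum $\sum_j\pi_jGG^\top\pi_j$ over the matrices (A.4), using the $D$ cut points, all $l\le k$, and all tuples of at most $D$ vectors from the list. The sum depends on the list only through $\Gamma=\sum bb^\top$, and it is a polynomial in $\Gamma$. Call it $\Phi_k(\Gamma)$. By multilinearity, its range depends only on the range of $\Gamma$.

Define
$$N_0=0,\qquad\Gamma_t=\sum_j\pi_jCN_tC\pi_j,\qquad N_{t+1}=N_t+\Phi_k(\Gamma_t).$$
By induction, $N_t$ has range $A_t$ and $\Gamma_t$ has range $[CA_t]$. Proposition A.1 shows that $\Gamma_r$ and $\Phi_1(\Gamma_r)$ are positive definite. None of these matrices depends on $n$.

**Step A.2. The sample recursion.** We show by induction that after $t$ batches
$$\sum_{v\in\mathcal V}vv^\top=\Theta N_t\Theta^\top+o_P(1) \tag{A.5}$$
in operator norm. This is trivial for $t=0$.

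Assume (A.5), and put $b=\Theta^\top\Sigma x$ for each probe $x$ of the next batch. Since $\Theta^\top P_j\Sigma\Theta=\pi_jC$, Lemma A.2 gives
$$\hat\Gamma_t:=\sum bb^\top=\Gamma_t+o_P(1).$$
The number of tuples is bounded. So (A.1), Lemma A.3 and the conditions on $n$ give
$$\hat{\mathcal M}=\Theta\Phi_k(\hat\Gamma_t)\Theta^\top+o_P(1)=\Theta\Phi_k(\Gamma_t)\Theta^\top+o_P(1).$$
The leading term is positive semidefinite with rank at most $r$. By Weyl's inequality, the truncation in Step 3 changes $\hat{\mathcal M}$ by $o_P(1)$. This proves (A.5) for $t+1$.

**Step A.3. The last batch.** Let $e_n$ be $\sqrt{d/n}$ in the dense case and $\sqrt{s\log d/n}$ in the sparse case. Lemma A.3 with $l=1$ gives
$$\hat{\mathcal M}=\Theta\Phi_1(\hat\Gamma_r)\Theta^\top+O_P(e_n).$$
Since $\hat\Gamma_r\to\Gamma_r$ in probability, with probability tending to one the leading term has exactly the column space of $\Theta$ and an $r$th eigenvalue bounded away from zero. The Davis–Kahan inequality gives $\|\hat\Pi-\Pi\|=O_P(e_n)$. □

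### A.5. Proof of Corollary 3.1

Groupwise subspaces are now coordinate subspaces. The space $[CA]$ consists of the coordinates in $A$ and those correlated with one of them. By (A3), $k(A)=1$ whenever $[CA]=\mathbb R^r$.

(i) This applies to every $A\ne\{0\}$, so $k^*=k(\{0\})$. The derivatives of $F_y$ at zero of orders $1,\dots,l$ have the form $E[1\{Y\le y\}p(U)]$, where the polynomials $p$ span the centred polynomials of degree at most $l$. The claim follows.

(ii) By (A.1), $v=\Theta\nabla F_y(0)$. If $\nabla F_y(0)\notin A$, then $k(A)=1$. Otherwise $A$ contains every index with a nonzero block, and $[CA]=\mathbb R^r$.

(iii) Since $F_y(z_1,0)=P(Y\le y-z_1)$, we have $\partial_1F_y(0)\ne0$ for some $y$. If $\partial_2F_y$ vanished identically for all $y$, completeness would make $g$ almost everywhere constant. So (A3) holds, and (i) settles the case $\rho\ne0$.

If $\rho=0$, only $A=\operatorname{span}(e_1)$ can have $k(A)>1$. Put $Y_0=g(U_2)+\varepsilon$. Then $k(A)$ is the least $l\ge1$ for which
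$$\partial_2^lF_y(z_1,0)=\sqrt{l!}\,E[1\{U_1+Y_0\le y-z_1\}h_l(U_2)]$$
is not identically zero. Because $E[e^{\mathrm it(U_1+Y_0)}h_l(U_2)]=e^{-t^2/2}E[e^{\mathrm itY_0}h_l(U_2)]$, this $l$ equals $k_g$. □

### A.6. Proof of Theorem 3.2

Write $k=k^*$, and choose a groupwise $A$ with $k(A)=k$.

**Step B.1. The design.** Let the columns of $\mathsf A$ be a basis of $A$. Put $C_A=C\mathsf A(\mathsf A^\top C\mathsf A)^{-1}\mathsf A^\top C$, with $C_A=0$ if $A=\{0\}$. The matrices $C_A$ and $C-C_A$ are positive semidefinite with ranges $CA$ and $A^\perp$. Moreover, $\mathbb R^r=CA\oplus A^\perp$.

Let $\Pi_0$ project on $[CA]\cap A^\perp$. For small fixed $\eta>0$, the matrices
$$C_1=C_A+\eta\Pi_0,\qquad C_2=C-C_1$$
are positive semidefinite with ranges $[CA]$ and $A^\perp$. Both ranges are groupwise. They therefore have orthonormal bases $J_1$ and $J_2$ in which each vector lies inside one group. Put $r_0=\dim A^\perp$ and $\Lambda=J_2^\top C_2J_2$.

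Let $d'=\lfloor d/(Kr)\rfloor-1$. Take $W\sim N(0,J_1^\top C_1J_1)$ and an independent $d'\times r_0$ standard Gaussian matrix $\Xi$. The covariates are the entries of $W$ and of $\Xi\Lambda^{1/2}$. Each coordinate of $W$, and each column of $\Xi\Lambda^{1/2}$, is assigned to the group of the corresponding basis vector. Remaining places are filled with independent standard normal variables. This covariance matrix satisfies (A1) with a fixed $\kappa$.

For a unit vector $u\in\mathbb R^{d'}$ put
$$\xi=\Xi^\top u,\qquad U=J_1W+J_2\Lambda^{1/2}\xi ,$$
and draw $Y$ from its prescribed law given $U$. This is a model of the form (2.1) with $\operatorname{Cov}(U)=C_1+C_2=C$. Call its law $P_u$.

Let $s'=d'$ in the dense case and $s'=\lfloor s/(Kr)\rfloor-1$ in the sparse case. For the prior, choose a support of size $s'$ uniformly, and then choose $u$ uniformly on its unit sphere. In the sparse case $\Theta$ has at most $s$ nonzero rows, and $s'^2\le d'$ for large $s$.

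Here $\Theta^\top\Theta=J_1J_1^\top+J_2J_2^\top\preceq2I$. So the block of $\Pi$ corresponding to $\Xi\Lambda^{1/2}$ is
$$uu^\top\otimes N,\qquad N=J_2^\top(\Theta^\top\Theta)^{-1}J_2\succeq I/2. \tag{A.6}$$

**Step B.2. Vanishing moments.** Let $L$ collect $Y$, $W$ and the filler variables. For a multi-index $a$, let $h_a$ be the normalized product Hermite polynomial, and put $\zeta_a=E\{h_a(\xi)\mid L\}$. A change of Gaussian mean gives
$$\frac{E[1\{Y\le y\}e^{w^\top W}e^{t^\top\xi-\|t\|^2/2}]}{Ee^{w^\top W}}=F_y(z+J_2\Lambda^{1/2}t), \tag{A.7}$$
where $z=J_1\operatorname{Cov}(W)w$ lies in $[CA]$.

The range of $J_2$ is $A^\perp$. By the definition of $k(A)$, the derivatives of (A.7) at $t=0$ of orders $1,\dots,k-1$ vanish. Thus $E[1\{Y\le y\}e^{w^\top W}h_a(\xi)]=0$ for all $y$ and $w$ when $0<|a|<k$. Uniqueness of Laplace transforms gives $\zeta_a=0$ for these $a$.

Consequently $\gamma_j=\sum_{|a|=j}E\zeta_a^2$ is zero for $0<j<k$. For every $j$ it is at most $\binom{r_0+j-1}{j}$.

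**Step B.3. Overlaps.** Let $u$ and $u'$ be independent draws from the prior, and put $t=u^\top u'$. Then $t$ has the law of $\|u'_{\operatorname{supp}u}\|\,\omega$, where $\omega$ is an independent coordinate of a uniform unit vector in $\mathbb R^{s'}$. Let $I$ be the size of the intersection of the two supports. Moments of beta distributions give, for integers $1\le p\le s'/2-1$,
$$E\omega^{2p}\le(2p/s')^p,\qquad E(1-|\omega|)^{-p}\le4^p,\qquad E\big(\|u'_{\operatorname{supp}u}\|^{2p}\mid I\big)\le\{(I+2p)/s'\}^p.$$
In the sparse case $I$ is hypergeometric with mean at most one, so $Ee^I\le e^{e-1}$. In both cases, therefore,
$$\|t\|_{L^{2p}}\lesssim p/\nu,\qquad\|(1-|t|)^{-1}\|_{L^p}\le4. \tag{A.8}$$
We have $\sum_{j\ge1}\gamma_j|t|^j\lesssim|t|^k(1-|t|)^{-r_0}$. The Cauchy–Schwarz inequality gives, for integers $q\le\sqrt\nu$,
$$\delta_q:=\Big\|\sum_{j\ge1}\gamma_j|t|^j\Big\|_{L^q}\lesssim(q/\nu)^k. \tag{A.9}$$

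**Step B.4. Statistical queries.** Under $P_0$, let $L$ and $\Xi$ be independent with their marginal laws. Suppose first that $\phi$ is a polynomial in $\Xi$ whose coefficients are bounded functions of $L$. Under $P_u$, $L$ and $\Xi$ are independent given $\xi$. Hermite expansion therefore gives
$$E_u\phi-E_0\phi=\langle\phi,H_u\rangle_{P_0},\qquad H_u=\sum_{1\le|a|\le\deg\phi}\zeta_a(L)h_a(\Xi^\top u). \tag{A.10}$$
Also $\langle H_u,H_{u'}\rangle_{P_0}=\sum_{1\le j\le\deg\phi}\gamma_jt^j$. Write $\mathbf E$ for expectation under the prior. For even $q$,
$$\mathbf E(E_u\phi-E_0\phi)^q=\langle\phi^{\otimes q},\mathbf EH_u^{\otimes q}\rangle\le\|\phi\|_{L^2(P_0)}^q\,\delta_q^{q/2}. \tag{A.11}$$

Such polynomials are dense in $L^2(P_0+\mathbf EP_u)$, because $\Xi$ has all exponential moments under this measure. Convergence in that space makes $E_u\phi$ converge in $L^1$ of the prior. By Fatou's lemma, the inequality in (A.11) extends to every bounded measurable $\phi$.

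Let $q$ be the largest even integer not exceeding $\nu^{\epsilon/(2k)}$. Then $n\delta_q\to0$ by (A.9). For any query, Markov's inequality bounds the prior probability that $|E_u\phi-E_0\phi|>n^{-1/2}$ by $(n\delta_q)^{q/2}$, which is eventually at most $e^{-2q}$.

Let the adversary answer $E_0\phi$ whenever this is allowed. Fix the internal randomness of the algorithm, and consider its run when all answers are of this form. That run and its output $\hat\Pi$ do not depend on $u$. By a union bound it is the actual run with probability tending to one. For this output,
$$\mathbf E\,(u\otimes e_1)^\top\hat\Pi(u\otimes e_1)\le r/d'.$$
By (A.6), the same quadratic form of $\Pi$ is at least $1/2$. This proves (i).

**Step B.5. Low-degree polynomials.** Apply (A.10) to each observation, truncating $H_u$ at degree $q\ge\nu^c$. Then $\bar Ef-E_0f$ is the sum of the inner products of $f$ with $\mathbf E\prod_{i\in\mathcal I}H_u(L_i,\Xi_i)$, over nonempty sets $\mathcal I$ of observations. Sets with $|\mathcal I|>q$ contribute zero. The remaining functions are centred and mutually orthogonal, with squared norms at most $\delta_q^{|\mathcal I|}$. Hence
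$$|\bar Ef-E_0f|^2\le\operatorname{Var}_0(f)\sum_{j=1}^q(n\delta_q)^j=o(1)\operatorname{Var}_0(f).$$

By (A.6), a consistent $\hat\Pi$ yields a unit vector $\hat u$ with $|\hat u^\top u|\to1$. By (A3), (A.7) and the identity $[CA]+A^\perp=\mathbb R^r$, some moment $E[1\{Y\le y\}e^{w^\top W}h_a(\xi)]$ with $a\ne0$ is nonzero. Replacing $\xi$ by $\Xi^\top\hat u$ multiplies this moment by $(\hat u^\top u)^{|a|}$ under $P_u$, and gives zero under $P_0$. The absolute value of its sample version on $n$ fresh observations is therefore a consistent test statistic. This proves (ii).

**Step B.6. Small samples.** Suppose that $n=o(s')$, and reveal the support of $u$. The responses depend on $u$ only through its projection on the span of the $r_0n$ observed columns of the $\Xi_i$, restricted to that support. This projection has expected squared length at most $r_0n/s'\to0$.

Given the data and this projection, the rest of $u$ has a uniform direction in a space of diverging dimension. So $(u\otimes e_1)^\top\hat\Pi(u\otimes e_1)=o_P(1)$ for every estimator. Together with (A.6), this proves (iii). □

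### A.7. Proof of Theorem 3.3

Write $k=k_g$.

**Step C.1. Upper bound.** The derivatives of $F_y$ at zero are continuous in $\rho$. At $\rho=0$ the response has a positive density, so $\partial_1F_{y_1}(0)\ne0$. By Section A.5, $\partial_2^kF_y(0)\ne0$ at $\rho=0$ for one of the cut points, once $D$ is large enough. We also take $D\ge k$. Both derivatives stay bounded away from zero as $\rho\to0$. The dense cases of Lemmas A.2 and A.3 hold uniformly in $\rho$.

If $\gamma\ge1/4$, then $\alpha=k/2$. The kernel matrix of the first batch is $\Theta\Phi_k(0)\Theta^\top+o_P(1)$. The matrix $\Phi_k(0)$ is diagonal with entries bounded away from zero. So the two leading eigenvectors give a consistent estimator.

Now let $\gamma<1/4$. Then $\ell_n\sqrt{d/n}=o(\rho^{k-2})$, and hence also $\sqrt{d/n}=o(\rho)$. On the first batch take $v=P_1\hat{\mathcal B}_1$ with $m=0$, $l=1$ and $y=y_1$. With $c_1=\partial_1F_{y_1}(0)$,
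$$v=c_1\Theta e_1+O_P(\sqrt{d/n}),$$
which estimates the direction of $\beta$.

On the second batch, the probe $x$ of $v$ for group 2 satisfies $\Theta^\top\Sigma x=\rho\{c_1e_2+o_P(1)\}$. Use $k-2$ copies of this probe and $l=2$. By (A.1) and Lemma A.3,
$$\rho^{-(k-2)}P_2\hat{\mathcal B}_1P_2=c_1^{k-2}\,\partial_2^kF_y(0)\,\Theta e_2e_2^\top\Theta^\top+o_P(1).$$
Choose the cut point at which this matrix has the largest norm. Its leading singular vector estimates the direction of $\theta$ consistently.

**Step C.2. Lower bound.** Let $W_1,W_2$ be standard normal with correlation $1/2$. Let $\Xi\sim N(0,I_{d'})$ be independent of them, with $d'=\lfloor d/2\rfloor-1$. Place $W_1$ in $X$ and $(W_2,\Xi)$ in $Z$, and fill the remaining places with independent standard normal variables. Put $a=2\rho$ and $b=\sqrt{1-a^2}$. For $u$ uniform on the sphere, take
$$U_1=W_1,\qquad U_2=aW_2+b\,\Xi^\top u.$$
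These indices have correlation $\rho$.

Integrate out $W_1-W_2/2$ and the fillers. A query then becomes a bounded function $\phi$ of $(Y_0,W_2,\Xi)$, where $Y_0=g(U_2)+\varepsilon$. Let $Q$ be the product of these three marginal laws, and put $\eta_j=E\{h_j(U_2)\mid Y_0\}$. When $\phi$ is polynomial in $(W_2,\Xi)$, the Hermite addition formula gives
$$E_u\phi=\sum_{i\ge0}\langle\phi,\zeta_ih_i(\Xi^\top u)\rangle_Q,\qquad\zeta_i=\sum_{j\ge i}\binom ji^{1/2}a^{j-i}b^i\,\eta_j\,h_{j-i}(W_2).$$
Here $\zeta_0\in L^2(Q)$. For $i\ge1$,
$$\gamma_i:=E_Q\zeta_i^2\le\sum_{j\ge\max(i,k)}\binom jia^{2(j-i)}b^{2i}.$$

The term with $i=0$ does not depend on $u$. The term with $i=1$ equals $u^\top z$, where $\|z\|^2\le\gamma_1\|\phi\|^2_{L^2(Q)}$ by Bessel's inequality. Since $\gamma_1\lesssim\rho^{2(k-1)}$, its squared $L^q$ norm under the prior is $\lesssim q\,d^{-\alpha}\|\phi\|^2_{L^2(Q)}$.

For the remaining terms put $\tau=a^2+b^2|t|$, so that $1-\tau=b^2(1-|t|)$. Then
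$$\sum_{i\ge2}\gamma_i|t|^i\le\sum_{j\ge k}\binom j2t^2\tau^{j-2}\lesssim t^2(\rho^2+|t|)^{k-2}(1-|t|)^{-3}.$$
By (A.8) and Hölder's inequality, for $q\le d^{1/4}$ the $L^q$ norm of this expression is
$$\lesssim q^kd^{-1}(\rho^2+d^{-1/2})^{k-2}\lesssim q^kd^{-\alpha}.$$

Apply the argument of (A.11) to the terms with $i\ge2$, and then the density argument in $L^2(Q+\mathbf EP_u)$. For every query and every even $q\le d^{1/4}$ we obtain
$$\big\|E_u\phi-\langle\phi,\zeta_0\rangle_Q\big\|_{L^q}^2\lesssim q^kd^{-\alpha}.$$
Take $q$ of order $d^{\epsilon/(2k)}$, and let the adversary answer $\langle\phi,\zeta_0\rangle_Q$ whenever allowed. Since $u^\top\Pi u=b^2\to1$, the proof concludes as in Step B.4. □

### A.8. Proof of Theorem 3.4

Since $E\cos(w^\top T)=e^{-\|w\|^2/2}$, the cosines in (3.2) for two different sets are at squared $L^2$ distance at least $1-o(1)$. The Hellinger affinity of the two laws is therefore at most $1-c/d^2$ for a constant $c>0$. Maximum likelihood errs with probability at most $2^d(1-c/d^2)^n$. This proves the first claim.

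Now take an LWE pair $(a,b)$. For each $i$, draw $T_i\sim N(0,1)$ conditionally on $\lfloor q\sqrt d\,T_i\rfloor\equiv a_i\pmod q$. For a standard normal $G$, the fractional part of $\sqrt d\,G$ has density $1+O(e^{-2\pi^2d})$. So rejection sampling needs $O(q)$ expected trials, and $T$ is within total variation $O(de^{-2\pi^2d})$ of $N(0,I_d)$. Put
$$Y=\frac1{\sqrt d}\sum_iT_i+\frac1{4\pi d}\cos(2\pi b/q)+\varepsilon .$$

Modulo one, $b/q$ differs from $\sqrt d\sum_{i\in J}T_i$ by at most $(|e|+d)/q$. The mean of $Y$ given $(T,e)$ therefore differs from that in (3.2) by at most $(|e|+d)/(2dq)$, which has expectation at most $1/q$. Since $\varepsilon$ is standard normal, $n$ such observations are within total variation $n/q+o(1)=o(1)$ of a sample from (3.2). Running the assumed algorithm on them recovers $J$ with probability at least $1/2-o(1)$. □
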